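# A Necessary and Sufficient Condition for Whole-Line Inference with the Inverse Probability of Treatment Weighted Kaplan–Meier Estimator

Claude

*Autonomous unpublished manuscript*

## Introduction

Zhang, Shao and Ye [1] (henceforth ZSY) recently studied the inverse probability of treatment weighted (IPTW) Kaplan–Meier (KM) estimator of Xie and Liu [2], with weights from a fitted logistic regression. They derived its influence function and a plug-in variance estimator. Deng and Wang [3] treat the weighted Nelson–Aalen estimator in a similar spirit, and Xu et al. [4] give a detailed theory in discrete time. The ZSY expansion concerns a single time point and is stated without conditions on the weights. It leaves open when the resulting root-$n$ inference is justified, and whether it extends to the entire survival curve.

There are two obstacles, which have been studied separately. The first is censoring in the right tail. Without weights, Gill [5] and Ying [6] obtained weak convergence on the whole line under the sufficient condition $\int dF/G<\infty$, where $F$ is the failure time distribution and $G$ the censoring survival function. Chen and Lo [7] characterized slower rates. The second obstacle is weak overlap. Without censoring, Khan and Tamer [8] showed that small propensity scores can destroy the root-$n$ rate. Ma and Wang [9] found the limit laws of a weighted mean under regular variation, covering a logistic first step when the covariates have an exponential moment.

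This letter treats the two obstacles together. We give an explicit condition that is necessary and sufficient for the IPTW KM process with estimated weights to converge weakly on the whole line. Under this condition the ZSY expansion and variance estimator are valid uniformly in time, and a confidence band for the entire curve is available. We use no trimming and no lower bound on the propensity score, and the covariates need only two moments. The obstacles turn out to interact: convergence can fail even when the weights have finite variance and $\int dF/G<\infty$. We also give a convergence rate that holds whether or not the condition is met. We know of no earlier whole-line theory for this estimator.

## Whole-Line Theory for the IPTW KM Estimator

The data are $n$ independent copies of $O=(T,\delta,X,Z)$: follow-up time, failure indicator, binary treatment and covariate vector. Fix a treatment $k$. Let $U$ and $C\in(0,\infty]$ be the potential failure and censoring times under $k$, so that $T=U\wedge C$ and $\delta=1\{U\le C\}$ when $X=k$. Write $S(t)=\Pr(U>t)$, $G(t)=\Pr(C\ge t)$ and $g(x)=e^x/(1+e^x)$. We assume throughout that:

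- $\Pr(X=1\mid Z,U)=g(\gamma_0^TZ)$, and $E[ZZ^T]$ is finite and nonsingular;
- $C$ is independent of $(Z,X,U)$, and $G(U)>0$ almost surely;
- $S$ is continuous, with $S(0)=1$ and $S(\infty)=0$.

The censoring distribution may have atoms and may depend on $k$. Covariate-dependent censoring is excluded, as it generally makes the estimator inconsistent [4]. Table 1 collects the remaining notation.

*Table 1. Notation*

| Notation | Definition |
|---|---|
| $P_nf$, $Pf$, $\Vert f\Vert_n$ | Sample mean, expectation, and $(P_nf^2)^{1/2}$ |
| $\Vert\cdot\Vert$ | Supremum norm over $t\ge0$ |
| $\pi$, $\hat\pi$ | $\Pr(X=k\mid Z)$, and its value at the maximum likelihood estimate $\hat\gamma$ |
| $w$, $\hat w$ | $1\{X=k\}/\pi$ and $1\{X=k\}/\hat\pi$ |
| $D$, $\hat D$ | $Z\{X-g(\gamma^TZ)\}$ at $\gamma_0$ and at $\hat\gamma$ |
| $V$, $\hat V$ | $E[g'(\gamma_0^TZ)ZZ^T]$ and $P_n[g'(\hat\gamma^TZ)ZZ^T]$ |
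| $F$, $\Lambda$ | $1-S$ and $-\log S$ |
| $Y(s)$, $N(s)$ | $1\{T\ge s\}$ and $\delta1\{T\le s\}$ |
| $\hat Q$, $d\hat\Lambda$ | $P_n[\hat wY]$ and $P_n[\hat w\,dN]/\hat Q$ |
| $\hat S(t)$ | $\prod_{s\le t}\{1-\Delta\hat\Lambda(s)\}$, the IPTW KM estimator |
| $t_j$, $c_j$ | $\inf\{t\ge0:S(t)\le2^{-j}\}$ and $\inf\{t\ge0:\Pr(C>t)\le2^{-j}\}$, for $j\ge0$ |
| $I_j$, $I_j'$ | $(t_j,t_{j+1}]$ and $(c_j,c_{j+1}]$ |

Since $\partial w/\partial\gamma=-wD$, the ZSY influence function is

$$\psi_t=w\varphi_t-D^TV^{-1}E[w\varphi_tD],\qquad \varphi_t=S(t)\int_0^t\frac{Y\,d\Lambda-dN}{SG},$$

where we put $\varphi_t=0$ if $S(t)=0$. Its plug-in version is

$$\hat\psi_t=\hat w\hat\varphi_t-\hat D^T\hat V^{-1}P_n[\hat w\hat\varphi_t\hat D],\qquad \hat\varphi_t=\hat S(t)\int_0^t\frac{Y\,d\hat\Lambda-dN}{\hat Q}.$$

The behavior of $\hat S$ is governed by

$$q=\pi\,G(U),$$

the conditional probability that a subject receives treatment $k$ and is seen to fail. Put

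$$v_j=E[1/q;\,U\in I_j],\qquad v_j'=E[1/q;\,U\in I_j'].$$

With $e^{-\varepsilon/0}=0$, our condition has three parts:

- **(C1)** $E[1/\pi]<\infty$;
- **(C2)** $\Pr(q\le x)=o(x)$ as $x\downarrow0$;
- **(C3)** $\sum_j\big(e^{-\varepsilon/v_j}+e^{-\varepsilon/v_j'}\big)<\infty$ for every $\varepsilon>0$.

Under (C1) every $v_j$ and $v_j'$ is finite, because $G$ is bounded away from zero on each interval.

**Theorem 1.** *The following are equivalent.*

*(a) $\sqrt n(\hat S-S)$ converges weakly in $\ell^\infty[0,\infty)$ to a tight limit.*

*(b) Conditions (C1)–(C3) hold.*

*(c) The class $\{\psi_t:t\ge0\}$ is Donsker, and*

$$\sup_{t\ge0}\big|\hat S(t)-S(t)-P_n\psi_t\big|=o_p(n^{-1/2}).$$

*The limit is then centered Gaussian with covariance $E[\psi_s\psi_t]$.*

*At a single $t$ with $0<S(t)<1$, (C1) alone gives the expansion with $E\psi_t^2<\infty$. If (C1) fails, then $E\psi_t^2=\infty$ and $\sqrt n|\hat S(t)-S(t)|\to\infty$ in probability.*

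Pairing a tail condition such as (C2) with a Gaussian condition such as (C3) is familiar from the theory of linear empirical processes [10, 11]. Statement (a), however, concerns the nonlinear estimator and presupposes no expansion.

A simple sufficient condition for (C1)–(C3) is $E[1/q]<\infty$, since $e^{-\varepsilon/v}\le v/\varepsilon$. A finite horizon $\tau$ with $G(\tau)>0$ is also covered. Replacing $C$ by $\infty$ whenever $C\ge\tau$ leaves $\hat S$ unchanged on $[0,\tau]$ and makes $q\ge\pi G(\tau)$, so only (C1) is needed there.

Inference requires no further assumption. Let $\hat S^*$ be the estimator, with $\gamma$ refitted, computed after retaining each subject independently with probability $1/2$.

**Theorem 2.** *Under (C1)–(C3),*

$$\sup_{s,t\ge0}\big|P_n[\hat\psi_s\hat\psi_t]-E[\psi_s\psi_t]\big|=o_p(1).$$

*Moreover, the conditional law of $\sqrt n(\hat S^*-\hat S)$ given the data converges weakly, in probability, to the limit in Theorem 1.*

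Thus the ZSY variance estimator is uniformly consistent, and quantiles of $\Vert\hat S^*-\hat S\Vert$ give a band for the entire curve. If both treatments satisfy (C1)–(C3), then Theorem 1(c) and Theorem 2 also hold for the difference of the two curves, with the difference of the influence functions.

For the last result, let $r_n$ be the unique positive solution of

$$r=E\Big[\frac1{1+nrq}\Big],$$

and let $r_n^\circ$ be the solution with $\pi$ in place of $q$. Then $r_n\to0$ by dominated convergence, and $r_n\ge1/(2\sqrt n)$ because $q\le1$.

**Theorem 3.** *Whether or not (C1)–(C3) hold, $\Vert\hat S-S\Vert=O_p(r_n)$. If $G(\tau)>0$, then $\sup_{t\le\tau}|\hat S(t)-S(t)|=O_p(r_n^\circ)$.*

*The latter rate is optimal in the following sense. Suppose $\kappa\le\Pr(U>t\mid Z)\le1-\kappa$ for some $\kappa>0$. For each $n$ there is a second distribution in the model, with the same law of $(Z,X,C)$, such that every estimator of $S(t)$ errs by at least $\kappa r_n^\circ/4$ with probability at least $1/3$ under one of the two distributions.*

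## Examples

*Overlap and censoring interact.* Let $Z=(1,Z_1)$ with $Z_1$ exponential with rate $\lambda$, and let $\pi=g(-Z_1)$. Let $U$ be $Z_1$ plus an independent uniform variable on $(0,1)$, and let $C$ be unit exponential. Both $E[1/\pi]$ and $\int dF/G$ are finite exactly when $\lambda>1$. However, $q\asymp e^{-2Z_1}$, so $\Pr(q\le x)\asymp x^{\lambda/2}$ and whole-line convergence holds exactly when $\lambda>2$. For $\lambda<2$, Theorem 3 gives the uniform rate $n^{-\lambda/(2+\lambda)}$.

*Integrability of $1/q$ is not necessary.* If $\pi$ is bounded away from zero, (C2) follows from (C3), because $\Pr(U\in I_j')\le2^{-j}v_j'$. Take such a $\pi$, with $S(t)=e^{-t}$ and $G(t)=(1+t)e^{-t}$. Then $v_j\asymp v_j'\asymp1/(j+1)$, so Theorems 1 and 2 apply although $\int dF/G=\infty$. If instead $G=S$, then $v_j\ge\log2$ and whole-line convergence fails for every propensity score. This is the case $\beta_0=0$ of the ZSY simulation.

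*With unbounded weights, (C2) cannot be dropped.* Let $S(t)=2^{-t}$ and $G(t)=2^{-t/2}$. For $l=2,4,8,\dots$ and $l/2<j\le l$, set $\pi=4^{-l}/G(U)$ on a subset of $\{U\in I_j\}$ of probability $4^{-l}/l$. Set $\pi=1/2$ elsewhere, and take $Z=(1,\operatorname{logit}\pi)$. Then $v_j+v_j'=O(1/j)$, and (C1) and (C3) hold. But $\Pr(q\le4^{-l})\ge4^{-l}/2$, so (C2) fails.

## Appendix

The proofs use inverse censoring weights. With $0/0=0$, define

$$a(t)=\frac{N(t)}{G(T)},\qquad b(t)=\frac{Y(t)}{G(t)},\qquad A=P_n[\hat wa],\qquad B=P_n[\hat wb].$$

Then $dA=B\,d\hat\Lambda$. Also $E[wa(t)\mid Z,U]=1\{U\le t\}$ and $E[wb(t)\mid Z,U]=1\{U\ge t\}$. We identify $a$, $A$ and $F$ with measures, and $I$ always denotes an interval. Put

$$R(u,t)=\prod_{u<s\le t}\{1-\Delta\hat\Lambda(s)\},\qquad \Pi f=wf-D^TV^{-1}E[wfD],\qquad \ell_t(\alpha,\beta)=S(t)\int_0^t\frac{\beta\,d\Lambda-d\alpha}{S},$$

with $\ell_t=0$ if $S(t)=0$. Thus $\varphi_t=\ell_t(a,b)$, $\psi_t=\ell_t(\Pi a,\Pi b)$ and $\ell_t(F,S)=0$. Direct integration gives

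$$E[\varphi_t\mid Z,U,X=k]=1\{U>t\}-S(t).\tag{1}$$

In particular, $E[w\varphi_tD]$ is bounded in $t$.

If $S(t)>0$, the function $s\mapsto S(t)/S(s)$ on $[0,t]$ is nondecreasing with values in $[0,1]$, and its integral against $\Lambda$ is at most 1. Hence, for $u<t$,

$$\Big|\ell_t(\alpha,\beta)-\frac{S(t)}{S(u)}\ell_u(\alpha,\beta)\Big|\le\sup_{I\subset(u,t]}|\alpha(I)|+\sup_{(u,t]}|\beta|.\tag{2}$$

The first lemma is a nonlinear counterpart of (2). It needs no lower bound on the risk set.

**Lemma 1.** *For all $0\le u<t$,*

$$|S(u)R(u,t)-S(t)|\le2\sup_{I\subset(u,t]}|(A-F)(I)|+\sup_{(u,t]}|B-S|.$$

*Proof.* The step function $h(s)=S(u)R(u,s)-S(u)+A((u,s])$ vanishes at $u$. Since $dA=B\,d\hat\Lambda$, at each jump

$$h(s)=\{1-\Delta\hat\Lambda(s)\}h(s-)+\Delta\hat\Lambda(s)\big\{B(s)-S(s)+(A-F)((u,s))\big\}.$$

This is a convex combination, so $|h(t)|$ is at most the supremum over $(u,t]$ of the absolute value of the last expression in braces. Finally, $S(u)R(u,t)-S(t)=h(t)-(A-F)((u,t])$. ∎

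**Lemma 2.** *Let $\mathcal F=\{a(t),b(t):t\ge0\}$. Without any of (C1)–(C3):*

*(i) $\max_{i:X_i=k}|\hat w_i/w_i-1|=o_p(1)$ and $\sup_{f\in\mathcal F}|P_n[\hat wf]-P_n\Pi f|=o_p(n^{-1/2})$;*

*(ii) $\Vert A-F\Vert+\Vert B-S\Vert+\Vert\hat S-S\Vert=O_p(r_n)$.*

*Proof.* We first show that, for functions $h=h_1+h_2$ of $(Z,U)$ and a universal constant $K$,

$$\Pr\Big\{\sup_{f\in\mathcal F}|(P_n-P)[whf]|>x\Big\}\le\frac Kx\Big\{\big(E[h_1^2/q]/n\big)^{1/2}+E|h_2|\Big\}.\tag{3}$$

Consider $f=a(t)$. For $h_1$, symmetrize, order the $T_i$, and apply Doob's inequality to the signed partial sums, noting that $E[w^2h_1^2a(\infty)^2]=E[h_1^2/q]$. For $h_2$, the supremum has mean at most $2E|h_2|$.

Next, on $\{X=k\}$,

$$m(s):=a(s-)+b(s)=1\{C\ge U\wedge s\}/G(U\wedge s).$$

Given $(Z,X,U)$, the right side is a left-continuous martingale with mean 1 and second moment at most $1/G(U)$. So $(P_n-P)[whm(s)]$ is a martingale in $s$. Doob's $L^2$ inequality for $h_1$ and his weak $L^1$ inequality for $h_2$ give the bound for $m$, and hence for $b$. This proves (3).

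Taking $h_1=h1\{|h|\le L,\ q\ge1/L\}$ with $L$ large shows that the supremum in (3) is $o_p(1)$ for every integrable $h$.

Because $\max_i|Z_i|=o_p(\sqrt n)$ and $\log g'$ is 1-Lipschitz, the average observed information is $V+o_p(1)$ uniformly on $O(n^{-1/2})$ neighborhoods of $\gamma_0$. Concavity of the log likelihood then gives

$$\eta:=\hat\gamma-\gamma_0=V^{-1}P_nD+o_p(n^{-1/2}),\qquad\max_i|\eta^TZ_i|=o_p(1).$$

On $\{X=k\}$ we have $D=(2k-1)(1-\pi)Z$. Uniformly over subjects,

$$\hat w-w=w(1-\pi)\{e^{-(2k-1)\eta^TZ}-1\}=-wD^T\eta+O_p(1)\,w|Z|^2|\eta|^2.$$

Part (i) follows by applying the uniform law just proved to $h=|Z|^2$ and to the components of $(1-\pi)Z$.

For (ii), use (3) with $h=1$ and $h_2=1/(1+nr_nq)$. Then $Eh_2=r_n$ and $E[h_1^2/q]/n=r_nE[h_1h_2]\le r_n^2$. By (i), estimating the weights adds only $O_p(n^{-1/2})$. This bounds $A-F$ and $B-S$, and Lemma 1 with $u=0$ bounds $\hat S-S$. ∎

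**Lemma 3.** *Fix $\tau$ with $S(\tau)>0$. Let $(\tilde A,\tilde B,\tilde\Lambda,\tilde S)$ be either $(F,S,\Lambda,S)$, or $(A,B,\hat\Lambda,\hat S)$ computed from a second sample that has the same law as the first and may depend on it. If $\sqrt n(A-\tilde A,B-\tilde B)$ is asymptotically tight in the supremum norm on $[0,\tau]$, then*

$$\sup_{t\le\tau}|\hat S(t)-\tilde S(t)-\ell_t(A-\tilde A,B-\tilde B)|=o_p(n^{-1/2}).$$

*Proof.* We follow Gill and Johansen [12]. Their Duhamel equation reads

$$\hat S(t)-\tilde S(t)=-\int_0^t\tilde S(s-)R(s,t)\,d(\hat\Lambda-\tilde\Lambda)(s).$$

With probability tending to one, the right side equals $\hat\ell_t(A-\tilde A,B-\tilde B)$ for all $t\le\tau$, where

$$\hat\ell_t(\alpha,\beta)=\hat S(t)\int_0^tH\,(\beta\,d\tilde\Lambda-d\alpha),\qquad H(s)=\frac{\tilde S(s-)}{\hat S(s)B(s)}.$$

By Lemma 2(ii), $H\to1/S$ and $\tilde\Lambda=\int d\tilde A/\tilde B\to\Lambda$, uniformly on $[0,\tau]$ in probability. Since $B=\hat Q/G$ and $G(\tau)>0$, the variation of $H$ is $O_p(1)$.

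Integration by parts now shows that the linear map $\hat\ell$ has operator norm $O_p(1)$. It also shows that $\hat\ell(\alpha,\beta)\to\ell(\alpha,\beta)$, uniformly in probability, for each fixed pair of bounded variation. By tightness, $\sqrt n(A-\tilde A,B-\tilde B)$ lies with high probability arbitrarily close to one of finitely many such pairs. The result follows. ∎

The next inequality controls infinitely many time intervals at once. Small observations are handled by a union bound over intervals, and large ones by a union bound over subjects.

**Lemma 4.** *Let $(\xi_i,T_i)$ be independent copies of $(\xi,T)$ with $\xi\ge0$. Let $H_j$ be disjoint intervals, with $\sigma_j^2=E[\xi^2;T\in H_j]<\infty$. For every $\varepsilon>0$, the probability that*

$$\sup_j\Big\{\sqrt n\sup_{I\subset H_j}\big|(P_n-P)[\xi1\{T\in I\}]\big|+\Vert\xi1\{T\in H_j\}\Vert_n\Big\}>20\varepsilon$$

*is at most $5\sum_je^{-\varepsilon^2/\sigma_j^2}+4nE\,e^{-\varepsilon\sqrt n/\xi}$.*

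*Proof.* We may assume $0<\sigma_j\le\varepsilon$ for all $j$: intervals with $\sigma_j=0$ contribute nothing, and the bound exceeds 1 if some $\sigma_j>\varepsilon$. We use Chernoff's bound in the following form. Independent variables in $[0,c]$ with total mean at most $\mu$ have sum above $3\mu$ with probability at most $e^{-\mu/c}$.

Put $x_i=\xi_i/\sqrt n$. Call a subject with $T_i\in H_j$ small if $x_i\le\sigma_j^2/\varepsilon$, and large otherwise.

Fix $j$. Let $y_i=x_i1\{T_i\in H_j,\ i\text{ small}\}$, and let $W$ be the supremum over $t$ of the absolute deviation of $\sum_iy_i1\{T_i\le t\}$ from its mean. Take $\lambda=\varepsilon/\sigma_j^2$. Symmetrization, Lévy's inequality and the bound $\cosh z\le1+z^2$ for $|z|\le2$ give

$$Ee^{\lambda W}\le4\prod_iE\cosh(2\lambda y_i)\le4e^{4\lambda^2\sigma_j^2}.$$

Hence $\Pr(W>5\varepsilon)\le4e^{-\varepsilon^2/\sigma_j^2}$. Since $y_i^2\le\sigma_j^2$, Chernoff's bound also gives $\Pr(\sum_iy_i^2>3\varepsilon^2)\le e^{-\varepsilon^2/\sigma_j^2}$.

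In each interval, the sum of the large $x_i$ has mean at most $\varepsilon$. Suppose this sum exceeds $4\varepsilon$ in some interval, and let $x_i$ be its largest term. Then either $x_i>\varepsilon$, or the other large terms in that interval that are at most $x_i$ total more than $3\varepsilon$. For a fixed $i$, conditionally on $(\xi_i,T_i)$, the latter event has probability at most $e^{-\varepsilon/x_i}$. Summing over $i$ bounds the probability by $(e+1)nEe^{-\varepsilon/x_1}$.

Outside all these events, the quantity in the lemma is at most $(10+4+\sqrt3+4)\varepsilon<20\varepsilon$. ∎

Call nonnegative variables $W_{n,J}$ *negligible* if $\lim_{J\to\infty}\limsup_{n\to\infty}\Pr(W_{n,J}>\varepsilon)=0$ for every $\varepsilon>0$. Define

$$\omega_J=\sup_{j\ge J}\Big\{2\sup_{I\subset I_j}|(A-F)(I)|+\sup_{I_j}|B-S|\Big\},\qquad \Omega_J=\sup_{j\ge J}\Big\{\Vert\hat wa(I_j)\Vert_n+\sup_{s\in I_j}\Vert\hat wb(s)\Vert_n\Big\}.$$

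**Lemma 5.** *Under (C1)–(C3), $\sqrt n\,\omega_J$ and $\Omega_J$ are negligible.*

*Proof.* By Lemma 2(i), replacing $\hat w$ by $w$ changes $\Omega_J$ by a factor $1+o_p(1)$. It changes $\sqrt n\,\omega_J$ by $O_p(1)E[|Z|;U>t_J]+o_p(1)$, uniformly in $J$. We may therefore use the true weights.

The event $w/G(T)>x$ requires $X=k$, $q<1/x$ and $G(C)<1/(\pi x)$. Since $\Pr\{G(C)\le y\}\le y$, (C2) gives

$$\Pr\{w/G(T)>x\}\le x^{-1}\Pr(q<1/x)=o(x^{-2}).$$

For $\xi\le w/G(T)$, dominated convergence then yields

$$nEe^{-\varepsilon\sqrt n/\xi}=\int_0^\infty n\Pr(\xi>\varepsilon\sqrt n/y)\,e^{-y}\,dy\to0.$$

For the terms involving $a$, apply Lemma 4 with $\xi=w\delta/G(T)$ and the intervals $I_j$, $j\ge J$. Here $\sigma_j^2=v_j$, so (C3) makes these terms negligible.

For the terms involving $b$, note that $2^{-l-1}\le G\le2^{-l}$ on $I_l'$. Apply Lemma 4 with all the intervals $I_l'$ and

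$$\xi=w1\{U>t_J\}\sum_l2^l1\{T\in I_l'\}\le w/G(T).$$

Every $s\in I_j$ with $j\ge J$ lies in some $I_l'$, and then

$$wb(s)=\sum_{i\ge l}\frac{2^{-i}}{G(s)}\,\xi1\{T\in I_i',\ T\ge s\}.$$

The coefficients sum to at most 4. It therefore remains to show that $\sum_le^{-\varepsilon/\sigma_l^2}\to0$ as $J\to\infty$, for every $\varepsilon>0$. Since $\Pr(C>c_l)\le2^{-l}$,

$$\sigma_l^2\le2^lE[1/\pi;\,U>c_l\vee t_J]\le\bar v_l:=\sum_{i\ge0}2^{-i}v_{l+i}'.$$

By (C1), each $\sigma_l^2$ tends to zero as $J\to\infty$. The function $x\mapsto e^{-\varepsilon/x}$ is convex near zero and $v_l'\to0$. So for large $l$, Jensen's inequality gives

$$e^{-\varepsilon/\bar v_l}\le\sum_{i\ge0}2^{-i-1}e^{-\varepsilon/(2v_{l+i}')}.$$

This is summable in $l$ by (C3), and dominated convergence completes the proof. ∎

**Proof of Theorem 1.** Let $L(t)=\ell_t(A-F,B-S)$. By Lemma 2(i) and (2),

$$\sup_{t\ge0}|L(t)-P_n\psi_t|=o_p(n^{-1/2}).\tag{4}$$

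*Step 1: bounded time intervals.* Assume (C1) and $S(\tau)>0$. The class $\{\Pi a(t),\Pi b(t):t\le\tau\}$ is Donsker. Indeed, its members are bounded multiples of $wa(\tau)1\{T\le t\}$ or $w1\{T\ge t\}$, plus bounded linear combinations of the components of $D$, and $Ew^2=E[1/\pi]<\infty$. By (2), $\{\psi_t:t\le\tau\}$ is Donsker too. Lemma 3 and (4) now give the expansion uniformly on $[0,\tau]$.

Suppose instead that (C1) fails, and fix $t$ with $0<S(t)<1$. By (1) and Jensen's inequality,

$$E[w^2\varphi_t^2]\ge\min\{S(t),F(t)\}^2E[1/\pi]=\infty.$$

So $E\psi_t^2=\infty$, while $E|\psi_t|<\infty$.

Fix $K$, and build a second sample $\tilde O_1,\dots,\tilde O_n$ by keeping each subject with $w_i>K$ and redrawing every other subject from the law of $O$ given $w\le K$. The differences $\Pi f(O_i)-\Pi f(\tilde O_i)$ involve only bounded weights. As above, they form a Donsker class for $f\in\{a(s),b(s):s\le t\}$. Lemmas 2(i) and 3 give

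$$\sqrt n\{\hat S(t)-\tilde S(t)\}\Rightarrow N(0,s_K^2),\qquad s_K^2=2\Pr(w\le K)\operatorname{Var}(\psi_t\mid w\le K).$$

Given the kept subjects and their indices, the two samples are independent and identically distributed. Hence, for every $x>0$,

$$\Pr\{\sqrt n|\hat S(t)-S(t)|\le x\}^2\le\Pr\{\sqrt n|\hat S(t)-\tilde S(t)|\le2x\}.$$

Let $n\to\infty$ and then $K\to\infty$. Since $s_K\to\infty$, the left side tends to zero. This proves the assertions about a single time.

*Step 2: (b) implies (c).* Put $d_j=|\hat S(t_j)-S(t_j)|$, and recall that $S(t_j)=2^{-j}$. For $j\ge J$ and $t\in I_j$, Lemma 1 gives

$$|\hat S(t)-S(t)|\le R(t_j,t)d_j+\omega_J,\qquad R(t_j,t_{j+1})\le\tfrac12+2^j\omega_J.$$

Let $j^*$ be the first $j\ge J$ with $2^{-j}<4\omega_J$. It is finite because $\omega_J>0$. By induction,

$$d_j\le(3/4)^{j-J}d_J+4\omega_J\qquad(J\le j\le j^*).$$

After $t_{j^*}$, both $\hat S$ and $S$ lie in $[0,4\omega_J+d_{j^*}]$ by monotonicity. For fixed $M>J$, Lemma 2(ii) shows that $j^*\ge M$ with probability tending to one. On that event,

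$$\sup_{t\ge t_M}|\hat S(t)-S(t)|\le(3/4)^{M-J}d_J+8\omega_J.\tag{5}$$

Similarly, iterating (2) gives

$$\sup_{t\ge t_M}|L(t)|\le2^{J-M}|L(t_J)|+3\omega_J.\tag{6}$$

By Step 1, $d_J$ and $L(t_J)$ are $O_p(n^{-1/2})$ for fixed $J$. Let $n$, $M$ and $J$ tend to infinity in that order. By Lemma 5, $\sqrt n$ times the left sides of (5) and (6) are negligible as $M\to\infty$. Combined with (4) and Step 1 on $[0,t_M]$, this gives both the uniform expansion and the asymptotic tightness of $\sqrt nP_n\psi_t$. Thus (c) holds, and (c) clearly implies (a).

*Step 3: (a) implies (C1) and (C3).* Step 1 gives (C1), and identifies the limit on $\{t:S(t)>0\}$ as Gaussian with covariance $E[\psi_s\psi_t]$.

A tight Gaussian process has bounded paths that are uniformly continuous in its $L^2$ semimetric [13, Example 1.5.10]. By Sudakov's theorem [14, Corollary 3.19], the covering numbers in that semimetric satisfy $\varepsilon^2\log\mathcal N(\varepsilon)\to0$ as $\varepsilon\downarrow0$. The functions $w\varphi_t-\psi_t$ form a bounded finite-dimensional set. Hence the same entropy bound holds in $L^2$ for $\{w(\varphi_t-\varphi_u/2):S(t)S(u)>0\}$.

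Take either family of intervals, $(I_j)$ or $(I_j')$, and omit those that contain $U$ with probability zero. Let $u$ be the left endpoint of the $j$th interval. Choose $t$ with $S(t)=S(u)/2$, taking $t=t_{j+1}$ for the first family. Set

$$f_j=\varphi_t-\tfrac12\varphi_u=S(t)\int_{(u,t]}\frac{Y\,d\Lambda-dN}{SG}.$$

Consider a subject with $X=k$, $\delta=1$ and $U$ in the $j$th interval. For this subject $f_l=0$ whenever $l>j$. If $U\le t$, then

$$f_j\le\frac{S(t)}{G(U)}\Big\{\frac1{S(U)}-\frac1{S(u)}\Big\}-\frac{S(t)}{S(U)G(U)}=-\frac1{2G(U)}.$$

If $U>t$, which occurs only in the second family, then $f_j\ge2^{j-1}\ge1/\{4G(U)\}$.

Consequently, for $l>j$, $E[w^2(f_j-f_l)^2]$ is at least $v_j/16$ in the first family and at least $v_j'/16$ in the second. By the entropy bound, the number of $j$ with $v_j>x$ is finite and at most $e^{o(1/x)}$ as $x\downarrow0$. So the $i$th largest $v_j$ is $o(1/\log i)$, and likewise for $v_j'$. This gives (C3).

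*Step 4: (a) implies (C2).* The map $t\mapsto\psi_t$ is continuous in $L^2$ on $\{S>0\}$, so the limit has continuous paths there. The largest jump of $\hat S$ on $\{S>0\}$ must therefore be $o_p(n^{-1/2})$. We show that this is impossible if (C2) fails.

If $E[q;q\le x]=o(x^2)$, summing over the ranges $2^{-i-1}x<q\le2^{-i}x$ gives (C2). So if (C2) fails, there is $\kappa>0$ such that $E[q;q\le x]\ge2\kappa x^2$ along a subsequence of $x=n^{-1/2}$. For fixed $0<\varepsilon<K$, since $S(U)$ is uniform,

$$E[q;\,q\le x,\,S(U)\le Kx]\le\varepsilon x^2+x^2E[1/q;\,\varepsilon x<S(U)\le Kx].$$

The last expectation is at most a sum of boundedly many $v_j$ whose indices tend to infinity. It tends to zero by Step 3. Hence, for some $K_n\to\infty$, the event

$$\mathcal E=\{X=k,\ \delta=1,\ q\le n^{-1/2},\ S(U)>K_nn^{-1/2}\}$$

has probability between $\kappa/n$ and $1/2$ for large $n$ in the subsequence.

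With probability at least $1-e^{-\kappa}$, some subject satisfies $\mathcal E$. Condition on the first such index $i$ and on that subject's variables. Every other subject is then either unconditioned or conditioned on $\mathcal E^c$. So $n^{-1}\sum_{l\ne i}w_lb_l(U_i)$ has conditional mean at most $2S(U_i)$, and it is at most $4S(U_i)$ with conditional probability at least $1/2$.

Put $z=1/(nq_i)\ge n^{-1/2}$. By (a), $\hat S(U_i-)=S(U_i)\{1+o_p(1)\}$. Using Lemma 2(i), with probability bounded away from zero the jump of $\hat S$ at $U_i$ is at least

$$\{1+o_p(1)\}\frac{S(U_i)\,z}{z+4S(U_i)}\ge\frac{1+o_p(1)}{5\sqrt n}.$$

This is the required contradiction. ∎

**Proof of Theorem 2.** On any $[0,t_M]$, the processes $\hat S$, $\hat Q$ and $\int d\hat\Lambda/\hat Q$ are uniformly consistent, and $SG$ is bounded away from zero. Therefore

$$\sup_{t\le t_M}\Vert\hat w\hat\varphi_t-w\varphi_t\Vert_n=o_p(1).$$

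Also $\Vert\hat D-D\Vert_n=o_p(1)$ and $\hat V=V+o_p(1)$. Squares, and hence products, of members of a Donsker class with bounded means obey a uniform law of large numbers [13, Lemma 2.10.14]. So the empirical inner products among the $\hat w\hat\varphi_t$, $t\le t_M$, and the components of $\hat D$ converge uniformly to their population values.

We next show that $\sup_{t\ge t_M}\Vert\hat w\hat\varphi_t\Vert_n$ is negligible. For $u<t$,

$$\hat\varphi_t=R(u,t)\hat\varphi_u+\chi_{u,t},\qquad \chi_{u,t}=\int_{(u,t]}\frac{\hat S(s)}{B(s)}R(s,t)\{b(s)\,d\hat\Lambda(s)-da(s)\}.$$

Since $\int_{(u,t]}R(s,t)\,d\hat\Lambda(s)\le1$ and $dA=B\,d\hat\Lambda$, we have two bounds:

$$\Vert\hat w\chi_{t_j,t}\Vert_n\le\Omega_J\sup_{I_j}(\hat S/B)\qquad(t\in I_j,\ j\ge J),$$

$$\Vert\hat w\chi_{u,t}\Vert_n\le\sqrt n\,P_n|\hat w\chi_{u,t}|\le2\sqrt n\,\hat S(u).$$

Fix $\varepsilon>0$, and choose $j_n$ with $\varepsilon/2<\sqrt n\,2^{-j_n}\le\varepsilon$. By Lemma 2(ii), Lemma 5 and (5), both $\hat S/S$ and $B/S$ tend to 1 in probability, uniformly on $[0,t_{j_n}]$. Thus, with probability tending to one, $\hat S/B\le2$ on this interval and $R(t_j,t_{j+1})\le3/4$ for all $j<j_n$. Use the first bound up to $t_{j_n}$ and the second beyond it. With probability tending to one,

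$$\sup_{t\ge t_M}\Vert\hat w\hat\varphi_t\Vert_n\le(3/4)^{M-J}\Vert\hat w\hat\varphi_{t_J}\Vert_n+10\,\Omega_J+4\varepsilon.$$

Lemma 5 gives negligibility. Convergence at each fixed $t$ with $S(t)>0$ then shows that $\sup_{t\ge t_M}E[w^2\varphi_t^2]\to0$ as well. By the Cauchy–Schwarz inequality, the inner products converge uniformly over all times. This proves the first assertion.

For the second, let $\epsilon_i=1$ if subject $i$ is retained and $\epsilon_i=-1$ otherwise. Given these signs, the retained subjects form a random sample, whose size is $n/2+o_p(n)$. Applying Theorem 1(c) to both samples gives, uniformly in $t$,

$$\sqrt n\{\hat S^*(t)-\hat S(t)\}=n^{-1/2}\sum_i\epsilon_i\psi_t(O_i)+o_p(1).$$

For a centered Donsker class, this multiplier process converges conditionally, in probability, to the limit of the empirical process [13, Theorem 2.9.6].

Both arguments apply to a treatment difference, because the weights for the two treatments have product zero and the differences of members of two Donsker classes form a Donsker class. ∎

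**Proof of Theorem 3.** The first bound is Lemma 2(ii). After the finite-horizon replacement of $C$ we have $q\ge\pi G(\tau)$. Evaluating the defining equation at $r_n^\circ/G(\tau)$ gives $r_n\le r_n^\circ/G(\tau)$, which is the second bound.

For optimality we use Le Cam's two-point method. Write $r=r_n^\circ$. Increase $\Pr(U>t\mid Z)$ by $\kappa/\{2(1+nr\pi)\}$, keeping the conditional laws of $U$ given $Z$ on each side of $t$, and leave the other treatment arm unchanged. This increases $S(t)$ by $\kappa r/2$. The chi-squared divergence for one observation is at most

$$\frac{\kappa^2}{4\kappa(1-\kappa)}E\Big[\frac{\pi}{(1+nr\pi)^2}\Big]\le\frac1{4nr}E\Big[\frac1{1+nr\pi}\Big]=\frac1{4n}.$$

The total variation distance between the two sample laws is therefore at most $\frac12(e^{1/4}-1)^{1/2}<1/3$. The probabilities of an error of at least $\kappa r/4$ under the two laws consequently sum to at least $2/3$. ∎
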